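# How Long to Trust a Model: Sharp Bounds for Branched Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Short model rollouts started from real states are widely used in model-based reinforcement learning, and are usually justified by the return bounds of Janner et al. (2019). We replace all three of those bounds by the exact worst case, for every discount, model error, policy shift and rollout length. The exact answers show that their hypotheses never favor a finite positive length. We then identify hypotheses that do. For Gaussian-type policy updates, the additive penalty for policy shift can be removed: at a suitable length, the return gap is a power of the model's validation error. We determine the exponent at every rollout length, with matching lower bounds. If the real system forgets its past faster than an explicit threshold, a length logarithmic in the inverse validation error is polynomially better than both full rollouts and no rollouts. With a maximum likelihood model, branched rollouts attain the minimax rate of policy evaluation up to logarithmic factors.

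## 1 Introduction

A learned model lets an agent assess a new policy without running it, but prediction errors accumulate along a rollout. Model-based policy optimization (MBPO; Janner et al., 2019) limits this accumulation by starting from real states and running the model for only $k$ steps. Its analysis bounds the gap between the true return and the return of these branched rollouts. When model error is measured on the collected data, the bound recommends $k=0$. When model error under the new policy is assumed small, the bound can have a finite positive minimizer, and this is the argument for short rollouts.

In this paper, we ask how large the gap can really be. We first compute its exact worst case under the MBPO hypotheses. The finite positive minimizer disappears: the best guarantee is always at $k=0$ or $k=\infty$.

Our main contribution is a bound under which truncation does help, and which is tight at every $k$ up to logarithmic factors. Let $\epsilon_m$ be the validation error, $g=\log(1/\gamma)$ the discount rate, $\kappa$ the KL radius of a Gaussian policy update, and $\lambda\ge0$ the rate at which real expected rewards forget the starting state. Full rollouts have worst-case gap $\epsilon_m^{g/(g+\kappa)}$. Truncation improves this exponent if and only if $\lambda\kappa>g^2$. In that case the best length and its gap are

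$$k^*\approx\frac{\log(1/\epsilon_m)}{(\sqrt\lambda+\sqrt\kappa)^2},\qquad \epsilon_m^{(g+\lambda)/(\sqrt\lambda+\sqrt\kappa)^2}.$$

No assumption about how the model generalizes is needed, and no other use of the model achieves a better exponent.

## 2 Related work

Return bounds for learned models descend from the simulation lemma (Kearns and Singh, 2002). Lobel and Parr (2024) found its exact form for a single policy and a uniform bound on model error. We borrow their idea of tracking the overlap of two distributions. Our setting adds policy shift, branching, and error controlled only in expectation, and it has different extremal instances.

Branching goes back to Dyna (Sutton, 1990). The MBPO analysis has been adapted to bidirectional rollouts (Lai et al., 2020), mixtures of rollout depths (Hiraoka et al., 2021) and state-dependent stopping (Frauenknecht et al., 2024). Fan and Ramadge (2021) study branching through a contraction argument. These works compare upper bounds, whereas we compare rollout lengths through matching upper and lower bounds.

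Policy shift is commonly handled by an additive penalty (Xu et al., 2020), a trust region around a reference policy (Luo et al., 2019), or a coverage assumption (Dann et al., 2026). Our change of measure is the Hölder inequality used in Rényi differential privacy (Mironov, 2017), under the divergence condition of Bun and Steinke (2016). Our treatment of forgetting uses the usual telescoping argument for perturbed Markov chains (see Mitrophanov, 2005).

The closest statistical results concern off-policy evaluation. Hu and Wager (2023) truncate importance weights at a logarithmic length and obtain a polynomial minimax rate in partially observed processes. Mehrabi and Wager (2024) obtain such rates in MDPs. The idea of balancing overlap against mixing comes from that line of work, whose mixing-based results assume bounded policy ratios and a mixing state. We study rollouts of a learned model, allow unbounded Gaussian ratios, and require only that expected rewards forget.

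## 3 Background

Consider an MDP on standard Borel spaces with dynamics $p$, initial law $\rho_0$ and discount $\gamma\in(0,1)$. As in the proofs of Janner et al., the model $\hat p$ shares the true reward, and $|r|\le r_{\max}$. Data are collected by $\pi_D$, and $\pi$ is the new policy.

Let $P$, $P_D$ and $\hat P$ be the state kernels of $(p,\pi)$, $(p,\pi_D)$ and $(\hat p,\pi)$. Put $\nu_t=\rho_0P^t$, $\mu_t=\rho_0P_D^t$ and $r_\pi(s)=\mathbb E_{a\sim\pi}r(s,a)$. Given a time $t$ and a length $k\in\{0,1,\dots,\infty\}$, we always write $l=t\wedge k$ and $j=t-l$. The true and branched returns are

$$\eta[\pi]=\sum_{t\ge0}\gamma^t\nu_tr_\pi,\qquad \eta_k[\pi]=\sum_{t\ge0}\gamma^t\mu_j\hat P^lr_\pi.$$

Thus the last $l$ transitions before each reward are simulated. This makes explicit the time accounting in Lemma B.4 of Janner et al. The full model return is $\eta_\infty$.

We study the normalized gap

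$$\Delta_k=|\eta[\pi]-\eta_k[\pi]|/V\in[0,1],\qquad V=2r_{\max}/(1-\gamma).$$

A bound $\Delta_k\le B$ certifies improvement whenever $\eta_k[\pi]-VB>\eta[\pi_D]$. One-sided and two-sided worst cases coincide, since $r$ can be negated.

Write $\|\cdot\|$ for total variation distance and $\delta(s,a)=\|p(\cdot|s,a)-\hat p(\cdot|s,a)\|$. The MBPO hypotheses are:

- **Policy shift:** $\|\pi(\cdot|s)-\pi_D(\cdot|s)\|\le\epsilon_\pi$ for all $s$.
- **Validation error:** $\mathbb E_{\mu_t\otimes\pi_D}\delta\le\epsilon_m$ for all $t$.
- **New-policy error:** $\mathbb E_{\mu_tP^i\otimes\pi}\delta\le\epsilon_{m'}$ for all $t,i$.

Their appendix states the third hypothesis for $t=0$ and applies it after a branch. Theorem 4.2(a) below holds under either reading. In our normalization, their Theorems 4.1–4.3 are

$$\Delta_\infty\le\frac{\gamma\epsilon_m+2\epsilon_\pi}{1-\gamma},\qquad \Delta_k\le\frac{\gamma^k\epsilon_\pi}{1-\gamma}+2(k+1)\epsilon_\pi+k\epsilon_m,\tag{1}$$

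$$\Delta_k\le\frac{\gamma^k\epsilon_\pi}{1-\gamma}+k\epsilon_{m'}.\tag{2}$$

Throughout, $q=1-\epsilon_\pi$, and $T$ is a random time with $\Pr(T=t)=(1-\gamma)\gamma^t$.

## 4 Sharp improvement guarantees under model bias

We begin with the exact form of (1). We then sharpen (2) and let it account for forgetting. Finally, we remove the hypothesis on new-policy error.

### 4.1 The exact penalty from validation error

**Theorem 4.1.** *Let the policy shift and validation error be at most $\epsilon_\pi,\epsilon_m\in[0,1)$, and put $h_n=\sum_{i=0}^{n-1}q^i$. For every $k$,*

$$\Delta_k\le\mathbb E\min\{1,\ \epsilon_\pi h_T+\epsilon_mh_{T\wedge k}\}\le\frac{\gamma\,[\epsilon_\pi+(1-(\gamma q)^k)\epsilon_m]}{1-\gamma q}.\tag{3}$$

*A single instance attains the first inequality for all $k$.*

*Proof.* See Appendix A.1. ∎

For $\gamma=0.99$, $\epsilon_\pi=0.01$ and $\epsilon_m=0.001$, the first bound in (1) exceeds $2$ and is vacuous, while (3) is below $0.55$. The exact penalty is nondecreasing in $k$, and it stays positive at $\epsilon_m=0$ whenever $\epsilon_\pi>0$. No analysis of $\Delta_k$ based on these two parameters alone can recommend using the model.

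### 4.2 Trading model error against memory

Call a sequence $1=b_0\ge b_1\ge\dots\ge0$ a *memory profile* if

$$\sup_sP^ir_\pi(s)-\inf_sP^ir_\pi(s)\le2r_{\max}b_i\quad\text{for all }i.$$

The profile $b\equiv1$ is always valid. If $P$ contracts total variation by $e^{-\lambda}$, then $b_i=e^{-\lambda i}$ is valid. In general the state need not mix, and nothing is required of the model.

**Theorem 4.2.** *Let the policy shift and new-policy error be at most $\epsilon_\pi,\epsilon_{m'}\in(0,1)$, and let $b$ be a memory profile. Put $d_{\infty,0}=0$ and*

$$d_{k,n}=\min_{0\le M\le n}\Big\{\epsilon_\pi\sum_{i=0}^{M-1}b_{k+i}+(1-q^{n-M})b_{k+M}\Big\}.$$

*Then*

$$\Delta_k\le U_k:=\mathbb E\min\{1,\ (T\wedge k)\epsilon_{m'}+d_{k,(T-k)_+}\}.$$

*(a) If $b\equiv1$, then $d_{k,n}=1-q^n$, and for each $k$ some instance has $\Delta_k=U_k$. Moreover, $U_k\ge\min\{U_0,U_\infty\}$ for all $k$.*

*(b) For every profile, some instance has $\Delta_k\ge\frac12(1-e^{-1})U_k$ for all $k$.*

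*Proof.* See Appendix A.2. ∎

Part (a) is the exact form of (2). It shows that the preference of (2) for a finite positive length comes from slack in that bound.

Forgetting changes this conclusion. Taking $M=n$ gives

$$\Delta_k\le\sum_{i<k}\gamma^{i+1}\epsilon_{m'}+\sum_{i\ge k}\gamma^{i+1}b_i\epsilon_\pi.\tag{4}$$

Each depth is charged either model error or remembered policy shift. So (4) is minimized at the first $k$ with $b_k\epsilon_\pi\le\epsilon_{m'}$. For $b_i=e^{-\lambda i}$, $\lambda>0$ and $\epsilon_{m'}<\epsilon_\pi$, this yields

$$k=\Big\lceil\frac{\log(\epsilon_\pi/\epsilon_{m'})}{\lambda}\Big\rceil,\qquad\Delta_k\le\epsilon_{m'}\Big(k+\frac1{1-e^{-\lambda}}\Big),$$

uniformly in $\gamma$. On the instance of part (b), by contrast, $\Delta_0\ge\gamma\epsilon_\pi$, and $\Delta_\infty\to1$ as $\gamma\to1$.

### 4.3 Model generalization from policy noise

Theorem 4.2 needs the new-policy error, which Janner et al. extrapolate from experiments. We now bound it using only the validation error. By Theorem 4.1, this requires more information about the policies than their total variation distance. With $w=d\pi/d\pi_D$, assume

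$$\mathbb E_{a\sim\pi_D}\,w(s,a)^\alpha\le e^{\alpha(\alpha-1)\kappa}\quad\text{for all }s\text{ and }\alpha>1.\tag{G}$$

For Gaussian policies that share a covariance at each state, with or without tanh squashing, (G) says exactly that the KL divergence is at most $\kappa$. Within that class it is equivalent to a bound on policy shift.

Fix $\kappa>0$ and $\lambda\ge0$, and put $g=\log(1/\gamma)$. From now on, $c$ and $C$ are positive constants depending only on $(\gamma,\kappa,\lambda)$. Define

$$\phi(y)=gy+(1-\sqrt{\kappa y})_+^2,\qquad y_0=\frac{\kappa}{(g+\kappa)^2},\qquad\theta(x)=\min\{(g+\lambda)x,\ \phi(x\wedge y_0)\},$$

$$\bar\lambda=\max\{\lambda,g^2/\kappa\},\qquad\theta^*=\frac{g+\bar\lambda}{(\sqrt{\bar\lambda}+\sqrt\kappa)^2}.$$

**Theorem 4.3.** *Assume (G), memory profile $b_i=e^{-\lambda i}$, and validation error at most $\epsilon_m=e^{-L}$ with $L\ge1$. For every $k$,*

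$$\Delta_k\le\gamma e^{-(g+\lambda)k}+\sum_{n=1}^k\gamma^ne^{-(\sqrt L-\sqrt{n\kappa})_+^2}.\tag{5}$$

*The supremum $W_k$ of $\Delta_k$ over all such instances satisfies*

$$cL^{-1/2}\,\epsilon_m^{\theta(k/L)}\le W_k\le CL\,\epsilon_m^{\theta(k/L)}.\tag{6}$$

*We have $\theta(0)=0$, $\theta(\infty)=g/(g+\kappa)$ and $\max_x\theta(x)=\theta^*$. If $\lambda\kappa>g^2$, the unique maximizer is $x^*=(\sqrt\lambda+\sqrt\kappa)^{-2}$. Otherwise $\theta^*=\theta(\infty)$.*

*Proof.* See Appendix A.3. ∎

The case $\lambda=0$ assumes nothing about the environment. Even then, the full-rollout gap tends to zero with $\epsilon_m$ at a fixed policy shift, which (1) does not give. Faster forgetting can improve the rate substantially. For $\gamma=0.99$, $\kappa=0.1$ and $\lambda=0.4$, full rollouts have exponent about $0.09$, while rollouts of length $L/0.9$ have exponent about $0.46$.

The exponent $\theta^*$ also limits every other use of the model.

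**Theorem 4.4.** *There are two environments, with a common reward, initial law, model and pair of policies, that satisfy the hypotheses of Theorem 4.3 and have the following property. Any estimator of $\eta[\pi]$ that sees these common objects and at most $1/\epsilon_m$ trajectories of $\pi_D$ errs by at least $cVL^{-3/2}\epsilon_m^{\theta^*}$, with probability at least $1/4$, in one of the two environments.*

*Proof.* See Appendix A.4. ∎

## 5 Policy optimization from finite data

We now account for learning the model and sampling the branch states. Let $\mathcal M$ be a finite model class containing $p$. Let $\Pi$ be a finite set of policies, each satisfying (G) and having memory profile $e^{-\lambda i}$. Define

$$\vartheta=\begin{cases}1/2,&\kappa\le g,\\[2pt] \dfrac{g+\lambda}{2(\kappa+\lambda)},&g<\kappa\le\lambda,\\[6pt] \theta^*,&\kappa>\max\{g,\lambda\}.\end{cases}$$

**Algorithm 1: Policy optimization with logarithmic rollouts**

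1. Collect $2N$ independent trajectories of $\pi_D$. Set $H=\lceil(\log N)/g\rceil$ and $k=\lceil\vartheta(\log N)/(g+\lambda)\rceil$.
2. From the first $N$, form $H$ disjoint groups of size $\lfloor N/H\rfloor$. In group $t=0,\dots,H-1$, keep only the transitions at time $t$. Fit $\hat p\in\mathcal M$ to the kept transitions by maximum likelihood.
3. For each $\pi\in\Pi$ and each of the last $N$ trajectories, draw $T$. From the real state at time $(T-k)_+$, run $\pi$ in the model for $T\wedge k$ transitions and record the next reward. Let $\tilde\eta[\pi]$ be the average record divided by $1-\gamma$.
4. Return a maximizer of $\tilde\eta$.

**Theorem 5.1.** *Let $N\ge\max\{3,H\}$, $\tau\in(0,1)$ and $\Lambda=\log(4|\mathcal M||\Pi|/\tau)$. With probability at least $1-\tau$,*

$$\max_{\pi\in\Pi}|\tilde\eta[\pi]-\eta[\pi]|\le B_N:=CV\sqrt\Lambda\,(\log N)^{3/2}N^{-\vartheta}.$$

*Conversely, there is a problem with $|\mathcal M|=2$ and $|\Pi|=1$ on which every estimator using $2N$ trajectories errs by at least $cV(\log N)^{-3/2}N^{-\vartheta}$, with probability at least $1/4$, for some $p\in\mathcal M$.*

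*Proof.* See Appendix A.5. ∎

On the event of the theorem, the returned policy is within $2B_N$ of the best in $\Pi$. If $\pi_D\in\Pi$, any estimated gain over $\pi_D$ above $2B_N$ is a true improvement.

## 6 Discussion

Total variation bounds on model error and policy shift determine an exact worst-case penalty, but they do not explain short rollouts. Two further properties do. Policy noise transfers validation accuracy to the first steps of a rollout, and forgetting in the real system makes later steps unnecessary. Their balance fixes a logarithmic rollout length and the best possible rate.

Like the bounds they replace, our results concern the branched return. They do not analyze the learned critic in practical MBPO, and we report no experiments. The lower bounds are worst-case statements on infinite state spaces, and logarithmic gaps remain in Section 4.3 and Section 5. Choosing the length without knowing $\lambda$ is left open.

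# Appendices

## A Proofs of the performance guarantees

Put $\Gamma_t=(\nu_t-\mu_j\hat P^l)r_\pi/(2r_{\max})$. Then $\Delta_k=|\mathbb E\Gamma_T|$ and $|\Gamma_t|\le\|\nu_t-\mu_j\hat P^l\|\le1$. We often use $\Pr(T>i)=\gamma^{i+1}$.

### A.1 Proof of Theorem 4.1

**Upper bound.** Let $\wedge$ also denote the minimum of two measures, and let $|m|$ denote total mass. Define sub-Markov kernels

$$K_0(s,\cdot)=\int(\pi\wedge\pi_D)(da|s)\,p(\cdot|s,a),\qquad K(s,\cdot)=\int(\pi\wedge\pi_D)(da|s)\,(p\wedge\hat p)(\cdot|s,a).$$

Both are dominated by $P$ and by $P_D$, and $K\le\hat P$. Set $m_i=\rho_0K_0^jK^i$. Then $|m_0|\ge q^j$. Since $m_i\le\mu_{j+i}$,

$$|m_{i+1}|=\int m_i(ds)(\pi\wedge\pi_D)(da|s)\,(1-\delta(s,a))\ge q|m_i|-\epsilon_m.$$

Hence $|m_l|\ge q^t-\epsilon_mh_l$. Both $\nu_t$ and $\mu_j\hat P^l$ dominate $m_l$, so their distance is at most

$$1-q^t+\epsilon_mh_l=\epsilon_\pi h_t+\epsilon_mh_l.$$

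This proves the first inequality of (3). The second follows from $\mathbb Eh_{T\wedge k}=\sum_{i<k}q^i\gamma^{i+1}$. The case $k=0$ also gives

$$\|\nu_t-\mu_t\|\le1-q^t.\tag{7}$$

**An extremal family.** There are three actions: *wait*, *explore* and *fail*. A state is either an absorbing state $\bot$ or a triple $(u,v,\text{action history})$. The variables $u,v$ are drawn independently and uniformly from $[0,1)$ at time zero. The action *fail* leads to $\bot$, and the other actions are appended to the history. The reward is $-r_{\max}$ at $\bot$ and $r_{\max}$ elsewhere.

Both policies wait with probability $q$. Otherwise $\pi$ explores and $\pi_D$ fails. The policy shift is $\epsilon_\pi$, and $\pi$ never reaches $\bot$.

A model is specified by events $F_s$, determined by $(u,v,a_0,\dots,a_s)$, on which it redirects the transition at time $s$ to $\bot$. Let $S_j$ be the event that the first $j$ actions are *wait*. A prefix run by $\pi_D$ avoids $\bot$ exactly on $S_j$, and there it has the same law as under $\pi$. Therefore

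$$\Gamma_t=1-\Pr\nolimits_\pi\Big(S_j\setminus\bigcup_{j\le s<t}F_s\Big).\tag{8}$$

**Equality.** Lay arcs $I_0,I_1,\dots$ consecutively around the circle $[0,1)$, with $|I_s|=\min\{1,\epsilon_mq^{-s-1}\}$. Take

$$F_s=\{a_s=\textit{explore}\}\cup\{u\in I_s\}.$$

Under $\pi_D$, the model errs at time $s$ only on $S_{s+1}\cap\{u\in I_s\}$, which has probability at most $\epsilon_m$. The probability in (8) equals

$$q^t\Big(1-\sum_{s=j}^{t-1}|I_s|\Big)_+=(q^t-\epsilon_mh_l)_+.$$

If one of these arc lengths was capped at one, both sides are zero. This gives equality for every $t$ and $k$. ∎

### A.2 Proof of Theorem 4.2

**Upper bound.** Let $f_i=P^ir_\pi/(2r_{\max})$, whose oscillation is at most $b_i$. For $j\ge1$ and $0\le M\le j$, telescoping gives

$$(\nu_j-\mu_j)f_k=(\nu_{j-M}-\mu_{j-M})f_{k+M}+\sum_{i=0}^{M-1}\mu_{j-i-1}(P-P_D)f_{k+i}.$$

By (7), $|(\nu_j-\mu_j)f_k|\le d_{k,j}$. Lemma B.1 now gives $|\Gamma_t|\le l\epsilon_{m'}+d_{k,j}$, and so $\Delta_k\le U_k$.

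Suppose $b\equiv1$. Then $M=0$ is optimal, because $q^{n-M}-q^n\le M\epsilon_\pi$. If the new-policy error is controlled only along the laws $\nu_i$, the same bound follows from

$$\|\nu_t-\mu_j\hat P^l\|\le\|\nu_jP^l-\nu_j\hat P^l\|+\|\nu_j-\mu_j\|$$

and the telescoping identity in the proof of Lemma B.1.

**Equality in (a).** Write $\epsilon=\epsilon_{m'}$ and use the family of A.1. The new-policy hypothesis holds if $\Pr_\pi(F_s)\le\epsilon$ for all $s$, because the error at time $s$ after a prefix of length $j$ is $\Pr_\pi(S_j\cap F_s)$. We need the probability in (8) to equal $(q^j-l\epsilon)_+$.

If $k=0$ or $k\epsilon>1$ (including $k=\infty$), take $F_s=\{u\in I_s\}$ for consecutive arcs of length $\epsilon$. The probability is $q^j(1-l\epsilon)_+$. This has the required value, since $j=0$, $l=0$ or $l\epsilon>1$.

Otherwise let $x=k\epsilon\in(0,1]$, and choose $J\ge0$ with $q^{J+1}<x\le q^J$. Use $v$ to construct events $G_s$ of $\pi$-probability $x$:

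- For $s<J$, let $G_s=S_s\cap\{v<x/q^s\}$.
- For $s\ge J$, let $G_s$ be one fixed event between $S_{J+1}$ and $S_J$, determined by $v,a_0,\dots,a_J$.

For $j\le s$, the events $S_j$ and $G_s$ are nested, so $\Pr_\pi(S_j\cap G_s)=\min\{q^j,x\}$. Set

$$F_s=G_s\cap\{\lfloor ku\rfloor\equiv s\pmod k\}.$$

Each $F_s$ has probability $\epsilon$, and any $k$ consecutive ones are disjoint. The probability in (8) is therefore $q^j-(l/k)\min\{q^j,x\}$. Since $j=0$ or $l=k$, this equals $(q^j-l\epsilon)_+$.

**The best length in (a).** We have $1-U_k=\mathbb E\big(q^{(T-k)_+}-(T\wedge k)\epsilon\big)_+$. Only $T>k$ contributes to $U_k-U_{k+1}$. With $Z=q^T$, memorylessness gives

$$U_k-U_{k+1}=\gamma^{k+1}\,\mathbb E\big[(Z-\epsilon-k\epsilon)_+-(qZ-k\epsilon)_+\big]=\gamma^{k+1}\Psi(k\epsilon),$$

where

$$\Psi(y)=\int_y^\infty\big[\Pr(Z>x+\epsilon)-\Pr(Z>x/q)\big]\,dx.$$

The integrand is nonpositive below $x_0=q\epsilon/\epsilon_\pi$ and nonnegative above it. So $\Psi$ is nondecreasing on $[0,x_0]$ and nonnegative afterwards. Once nonnegative, it stays so. Thus $U_k$ first increases and then is nonincreasing, with either phase possibly empty. Since $U_k\to U_\infty$, the claim follows.

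**Part (b).** Take states $\{0,1,\dots,\infty\}$, started at $\infty$, with $r(n)=r_{\max}(1-2b_n)$ and $r(\infty)=r_{\max}$. The action *wait* adds one to the state, and *slip* sends it to $0$. The policy $\pi$ always waits, while $\pi_D$ slips with probability $\epsilon_\pi$. Add an unreachable state $z$ with the same reward and true transitions as $0$. Then $b$ is a memory profile.

In the model, $z$ is absorbing, and every other transition is redirected to $z$ with probability $\epsilon$. The new-policy error is $\epsilon$. Since $\mu_j(i)=\epsilon_\pi q^i$ for $i<j$,

$$\Gamma_t=1-(1-\epsilon)^l(1-y),\qquad y=\epsilon_\pi\sum_{i<j}q^ib_{k+i}.$$

Average the expression defining $d_{k,j}$ over $M=X\wedge j$, where $\Pr(X=i)=\epsilon_\pi q^i$. Its first term has mean $qy$, and its second has mean at most $y$. Hence $d_{k,j}\le2y$, and

$$\Gamma_t\ge1-e^{-(l\epsilon+y)}\ge(1-e^{-1})\min\{1,l\epsilon+y\}\ge\tfrac12(1-e^{-1})\min\{1,l\epsilon+d_{k,j}\}.$$

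Averaging over $T$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

**The exponent.** As a function of $s=\sqrt{\kappa y}$, $\phi$ equals $(g/\kappa)s^2+(1-s)_+^2$. It therefore decreases strictly on $[0,y_0]$, from $1$ to $g/(g+\kappa)$, and increases afterwards. The maximum of $\theta$ occurs where $(g+\lambda)x$ meets $\phi(x\wedge y_0)$.

If $\lambda\kappa>g^2$, then $x^*<y_0$ and $\phi(x^*)=(g+\lambda)x^*=\theta^*$. Strict monotonicity makes $x^*$ the unique maximizer. Otherwise $(g+\lambda)y_0\le\phi(y_0)$, and the maximum is $g/(g+\kappa)=\theta^*$.

**Upper bound.** Since $\delta\le1$, Lemma B.2 gives

$$\mathbb E_{\mu_jP^{n-1}\otimes\pi}\delta\le\exp\{n(\alpha-1)\kappa-L(1-1/\alpha)\}.$$

If $n\kappa<L$, take $\alpha=\sqrt{L/(n\kappa)}$. Otherwise use the bound $1$. In both cases the error is at most $e^{-(\sqrt L-\sqrt{n\kappa})_+^2}$. Averaging Lemma B.1 over $T$ proves (5).

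The $n$th summand of (5) is $e^{-L\phi(n/L)}$, which is at most $e^{-L\phi((k/L)\wedge y_0)}$. The summands with $n>L/g$ total at most $e^{-L}/(1-\gamma)$, and $\phi((k/L)\wedge y_0)\le1$. This proves the upper bound in (6).

**Lower bound.** At every state let $\pi_D=\mathcal N(0,1)$ and $\pi=\mathcal N(\sigma,1)$, with $\sigma=\sqrt{2\kappa}$. These policies satisfy (G). States are action histories, and each action is appended to the history. We use the standard Gaussian tail bounds

$$\frac{c}{1+x}e^{-x^2/2}\le\Pr(\mathcal N(0,1)\ge x)\le e^{-x^2/2},\qquad x\ge0.$$

*First instance.* The model is perfect. A history of length $t\ge1$ has reward $r_{\max}e^{-\lambda t}\mathbf 1\{a_0>\sigma/2\}$, and the empty history has reward zero. Then $0\le P^ir_\pi\le r_{\max}e^{-\lambda i}$, so the profile is valid. For $t\le k$ we have $\Gamma_t=0$. For $t>k$ the branched rollout draws $a_0$ from $\pi_D$, so $\Gamma_t\ge ce^{-\lambda t}$. Hence $W_k\ge ce^{-(g+\lambda)k}$. This already settles $k=0$.

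*Second instance.* Let $k\ge1$ and $n=k\wedge\lceil y_0L\rceil$. Add an unreachable state $z$ of reward $r_{\max}$, which leads to an absorbing sink. All other rewards are zero. Then $P^ir_\pi=0$ for $i\ge1$, so the profile is valid, and $\eta[\pi]=0$.

The model redirects the $n$th transition to $z$ when the first $n$ actions sum to more than $\sqrt{2nL}$. Its validation error is at most $e^{-L}$. At time $n\le k$, the branched rollout has drawn every action from $\pi$. It is therefore at $z$ with probability at least $cL^{-1/2}e^{-(\sqrt L-\sqrt{n\kappa})_+^2}$. Rewards are nonnegative, so

$$W_k\ge cL^{-1/2}e^{-L\phi(n/L)}.$$

Finally, $L\phi(n/L)\le L\phi((k/L)\wedge y_0)+g$, because the squared term in $\phi$ is nonincreasing. The larger of the two lower bounds gives (6). ∎

### A.4 Proof of Theorem 4.4

Apply Lemma B.3 with $\ell=\bar\lambda$, $\rho=1/3$ and $n=\lceil L/(\sqrt{\bar\lambda}+\sqrt\kappa)^2\rceil$. Then $\chi\le\epsilon_m$, so the validation hypothesis and the sample condition both hold. The error is at least

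$$cVn^{-3/2}e^{-(g+\bar\lambda)n}\ge cVL^{-3/2}\epsilon_m^{\theta^*}.\qquad∎$$

### A.5 Proof of Theorem 5.1

**Upper bound.** We first use the standard likelihood argument (see Agarwal et al., 2020). For $p'\in\mathcal M$, let $\delta_{p'}$ be its pointwise total variation error. The Hellinger affinity satisfies $\int\sqrt{pp'}\le1-\delta_{p'}^2/2$. The kept transitions are independent, so Markov's inequality for the square root of the likelihood ratio gives

$$\Pr\big(p'\text{ is at least as likely as }p\big)\le\exp\Big(-\tfrac12\lfloor N/H\rfloor\sum_{t<H}\mathbb E_{\mu_t\otimes\pi_D}\delta_{p'}^2\Big).$$

By a union bound, with probability at least $1-\tau/2$ the fitted model satisfies

$$\max_{t<H}\mathbb E_{\mu_t\otimes\pi_D}\delta^2\le\zeta:=\frac{2\log(2|\mathcal M|/\tau)}{\lfloor N/H\rfloor}\le\frac{C\Lambda\log N}{N}.$$

For $1<\alpha\le2$ we have $\delta^{\alpha/(\alpha-1)}\le\delta^2$. Apply Lemmas B.1 and B.2 at times $t\le H$, and use $\Pr(T>H)\le1/N$ for the rest. For every $\pi\in\Pi$,

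$$\Delta_k\le k\,\zeta^{1-1/\alpha}e^{((\alpha-1)\kappa-g)_+k}+e^{-(g+\lambda)k}+1/N.$$

Take $\alpha=2$ in the first two cases defining $\vartheta$, and $\alpha=1+\sqrt{\bar\lambda/\kappa}<2$ in the third. In each case, substitution gives

$$1-\frac1\alpha-\big((\alpha-1)\kappa-g\big)_+\frac{\vartheta}{g+\lambda}=\vartheta.$$

Hence $\Delta_k\le C\sqrt\Lambda(\log N)^{3/2}N^{-\vartheta}$.

Given $\hat p$, each $\tilde\eta[\pi]$ averages $N$ independent variables with mean $\eta_k[\pi]$ and range at most $V$. By Hoeffding's inequality, with probability at least $1-\tau/2$ all sampling errors are at most $V\sqrt{\Lambda/(2N)}$. The displayed identity shows that $\vartheta\le1/2$, so the upper bound follows.

**Lower bound.** Apply Lemma B.3 with $N'=2N$, $\mathcal M=\{p^+,p^-\}$ and the following parameters.

| Case | $\ell$ | $n$ | $\rho$ |
|---|---|---|---|
| $\kappa\le g$ | $\kappa$ | $1$ | $e^{-\lambda}/(3\sqrt{N'})$ |
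| $g<\kappa\le\lambda$ | $\kappa$ | $\lceil(\log N')/(2\kappa+2\lambda)\rceil$ | $e^{-(\lambda-\kappa)n}/3$ |
| $\kappa>\max\{g,\lambda\}$ | $\bar\lambda$ | $\lceil(\log N')/(\sqrt{\bar\lambda}+\sqrt\kappa)^2\rceil$ | $1/3$ |

In each row, $N'\rho^2\chi\le1/9$, $n\le C\log N$ and $\rho e^{-(g+\ell)n}\ge cN^{-\vartheta}$. ∎

## B Supporting lemmas

**Lemma B.1 (Branch decomposition).** *With $f_k=P^kr_\pi/(2r_{\max})$,*

$$|\Gamma_t|\le\sum_{i<l}\mathbb E_{\mu_jP^i\otimes\pi}\delta+\mathbf 1\{t>k\}\,|(\nu_j-\mu_j)f_k|.$$

*The last absolute value is at most $b_k$.*

*Proof.* Write

$$\nu_t-\mu_j\hat P^l=(\nu_j-\mu_j)P^l+\mu_j(P^l-\hat P^l).$$

The first term vanishes for $t\le k$, and otherwise $l=k$. For the second, use $P^l-\hat P^l=\sum_{i<l}P^i(P-\hat P)\hat P^{l-1-i}$ and the fact that Markov kernels do not increase total variation. The final claim holds because $f_k$ has oscillation at most $b_k$. ∎

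**Lemma B.2 (Change of measure).** *Under (G), for $j\ge0$, $n\ge1$ and $\alpha>1$,*

$$\mathbb E_{\mu_jP^{n-1}\otimes\pi}\delta\le e^{n(\alpha-1)\kappa}\Big(\mathbb E_{\mu_{j+n-1}\otimes\pi_D}\delta^{\alpha/(\alpha-1)}\Big)^{1-1/\alpha}.$$

*Proof.* Along a real trajectory of $\pi_D$, let $R=\prod_{i=j}^{j+n-1}w(s_i,a_i)$. The left side equals $\mathbb E[R\,\delta(s_{j+n-1},a_{j+n-1})]$. Successive conditioning gives $\mathbb ER^\alpha\le e^{n\alpha(\alpha-1)\kappa}$. Apply Hölder's inequality. ∎

**Lemma B.3 (Two hard environments).** *Let $\ell\in\{\kappa,\bar\lambda\}$, $n\ge1$ and $0<\rho\le\frac13e^{-(\lambda-\ell)_+n}$. Put $\chi=e^{-n(\sqrt\ell+\sqrt\kappa)^2}$. For the Gaussian policies of A.3, there are dynamics $p^+,p^-$ with a common reward and initial law such that:*

1. *both have memory profile $e^{-\lambda i}$;*
2. *the model $(p^++p^-)/2$ has validation error at most $\chi$ in both;*
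3. *if $N'\rho^2\chi\le1/9$, every estimator of $\eta[\pi]$ from $N'$ trajectories of $\pi_D$ errs by at least $cVn^{-3/2}\rho e^{-(g+\ell)n}$, with probability at least $1/4$, in one of them.*

*Proof.* Let $m=\sigma+\sqrt{2\ell}$. Let $F$ be the event that every nonempty suffix of $(a_0,\dots,a_{n-1})$ has average at least $m$.

The state records the action history until the $n$th action. Outside $F$, that action leads to an absorbing sink. On $F$, under $p^\pm$, it leads to $z_+$ with probability $(1\pm\rho)/2$ and to $z_-$ otherwise. Both $z_+$ and $z_-$ lead to the sink. The reward is $\pm r_{\max}$ at $z_\pm$ and zero elsewhere.

For $i\ge1$, $P^ir_\pi$ vanishes except at histories with exactly $i$ actions remaining. From such a history, $F$ requires those $i$ actions to average at least $m$. This has $\pi$-probability at most $e^{-\ell i}$. Since $i\le n$,

$$|P^ir_\pi|\le r_{\max}\rho e^{-\ell i}\le r_{\max}e^{-\lambda i},$$

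which proves claim 1. Using the full suffix, $\Pr_{\pi_D}(F)\le e^{-nm^2/2}=\chi$, which proves claim 2.

To bound $\Pr_\pi(F)$ from below, we use the classical cyclic-shift argument (Spitzer, 1956). Suppose the numbers $a_i-m$ have nonnegative total. Rotate them so that they end where their partial sums are maximal. Every suffix sum of the rotated sequence is then nonnegative. The actions are exchangeable, so

$$\Pr\nolimits_\pi(F)\ge\frac1n\Pr\nolimits_\pi\Big(\sum_{i<n}a_i\ge nm\Big)\ge cn^{-3/2}e^{-\ell n}.$$

The two returns are $\pm D$, where

$$D=r_{\max}\rho\gamma^n\Pr\nolimits_\pi(F)\ge cVn^{-3/2}\rho e^{-(g+\ell)n}.$$

The KL divergence between the two laws of one $\pi_D$-trajectory is

$$\Pr\nolimits_{\pi_D}(F)\,\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2\chi.$$

For $N'$ trajectories it is at most $1/3$, so Pinsker's inequality bounds the total variation by $1/2$. No estimate can be at distance less than $D$ from both $D$ and $-D$. The two probabilities of an error of at least $D$ therefore sum to at least $1/2$, which proves claim 3. ∎
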